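# Predictor-Corrector Quasi-Newton Learning at the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We present OBOE, a first-order method for nonlinear monotone inclusions and convex-concave games. OBOE learns a model of the Jacobian online, solves a fixed-point problem in the model to predict its next point, and corrects itself with the prediction error. Suppose the Jacobian is bounded and Lipschitz in the Schatten $p$-norm. We prove that the residual of the last iterate after $T$ operator evaluations is $O(T^{-1-1/p})$, in every dimension. This holds for all $p\ge2$ on monotone problems and for all $p\ge1$ on convex-concave problems, with a matching lower bound for deterministic algorithms. The method needs neither $p$ nor any constant of the problem. Under the usual operator-norm assumptions in dimension $d$, it improves the quasi-Newton rate $\sqrt d/T^{5/4}$ to $\sqrt d/T^{3/2}$, and to $d/T^2$ for convex-concave problems.

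## 1 Introduction

Many learning problems ask for an equilibrium. Robust classification, instrumental-variable regression and off-policy evaluation can all be written as convex-concave games, and hence as monotone inclusions. Each evaluation of the operator costs a pass over the data, so we would like to use few evaluations.

Extragradient methods have error $O(1/T)$ after $T$ evaluations (Korpelevich, 1976; Nemirovski, 2004). This is optimal when only the largest singular value of the Jacobian is controlled (Ouyang & Xu, 2021; Yoon & Ryu, 2021). The Newton proximal extragradient method has error $O(T^{-3/2})$, but it requires a full Jacobian at every step (Monteiro & Svaiter, 2012).

Quasi-Newton methods aim for Newton's speed from operator values alone. Their *local* theory is dimension-free: Broyden's method converges superlinearly even in Hilbert space, provided the initial Jacobian error has finite Frobenius norm (Griewank, 1987). The *global* theory is less complete. Jiang & Mokhtari (2024) proved the first global advantage over extragradient, a rate of $O(\min\{1/T,\sqrt d/T^{5/4}\})$. Its exponent falls short of $3/2$, and it improves on $1/T$ only when $T\gtrsim d^2$. Karmarkar, O'Carroll & Sidford (2025; 2026) obtained faster, essentially dimension-free rates for bilinear games, where the Jacobian is constant. For nonlinear problems, two questions remain:

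1. Can a quasi-Newton method reach the exponent $3/2$ globally?
2. What is the best dimension-free rate when the singular values of the Jacobian decay?

In this paper, we answer the first question affirmatively and determine the rate in the second for Schatten-smooth problems. We build on PicCoLO, the predictor-corrector framework that Cheng, Yan, Ratliff & Boots (2019) designed for policy optimization. PicCoLO finds a decision and its predicted gradient together, as a fixed point of a learned model. It then corrects the base algorithm with the error, so a wrong model causes no bias.

The obstacle for nonlinear problems is that the Jacobian changes while it is being learned. We overcome it by applying the PicCoLO construction to an *anchored* base algorithm. The resulting method, OBOE (Online Broyden On Errors), travels only a bounded distance each time its error bound halves. The Jacobian therefore drifts so little that learning it costs no more, up to a constant, than learning a fixed matrix.

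## 2 Problem Definition

We seek $z\in\mathbb R^d$ such that
$$0\in F(z)+\mathcal N(z).\tag{1}$$
The maximal monotone operator $\mathcal N$ is known and represents constraints or regularizers. The continuously differentiable map $F:\mathbb R^d\to\mathbb R^d$ is available only through its values. We count evaluations of $F$, and we assume that subproblems involving only known quantities are solved exactly.

A matrix $J$ is *monotone* if $\langle v,Jv\rangle\ge0$ for all $v$. Throughout, $\nabla F(z)$ is monotone for all $z$ in a convex set containing $\operatorname{dom}\mathcal N$, so $F+\mathcal N$ is monotone. We start at the origin and assume that (1) has a solution $z^\star$ with $\|z^\star\|\le R$.

Our goal is a point $z$ with a small *residual* $g\in F(z)+\mathcal N(z)$.

We call (1) a *saddle problem* if $F=S\nabla f$ for a known diagonal matrix $S$ with entries $\pm1$. The game $\min_{x\in X}\max_{y\in Y}f(x,y)$ has this form, with $S=\operatorname{diag}(I,-I)$ and $\mathcal N$ the normal cone of $X\times Y$. Its duality gap is at most $\operatorname{diam}(X\times Y)\|g\|$.

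We write $\|\cdot\|$ for the Euclidean and operator norms. The Schatten norm $\|J\|_p$ is the $\ell_p$ norm of the singular values of $J$, and $\|J\|\le\|J\|_p$.

## 3 Monotone Inclusion as a Predictable Problem

### 3.1 Anchored Steps with Predictions

A *state* is a triple $(z,g,W)$ with $W>0$ and $g\in F(z)+\mathcal N(z)$, or the initial triple $(0,0,0)$. Given a step size $\eta>0$, define
$$W'=W+\eta,\qquad \beta=\eta/W',\qquad \hat z=(1-\beta)z-\beta Wg.\tag{2}$$
A *step* with prediction $\hat g$ moves to a state $(z',g',W')$ with
$$z'=(1-\beta)z-\eta\hat g.\tag{3}$$
Its error is $e=g'-\hat g$. The factor $1-\beta$ pulls the iterate toward the origin, which is the anchor.

When $\mathcal N=0$ and $\hat g=F(\hat z)$, this is the fast extragradient method of Lee & Kim (2021). Their potential
$$V=\tfrac12\|Wg\|^2+\langle Wg,z\rangle$$
also handles arbitrary predictions.

**Lemma 1.** *Every step satisfies*
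$$V'\le V+\frac1{2\beta^2}\Big(\eta^2\|e\|^2-\|z'-\hat z\|^2\Big).$$

As in the regret bound of PicCoLO, we pay only for the error, and the distance covered by the prediction earns a credit. We call a step *accurate* if
$$\eta\|e\|\le\tfrac12\|z'-\hat z\|.\tag{4}$$

### 3.2 Predictability

**Lemma 2.** *Along any sequence of accurate steps from $(0,0,0)$,*
$$W\|g\|\le2R,\qquad \|z\|\le4R,\qquad \|z'-z\|\le8R\beta.$$

Both lemmas are proved in Appendix B. The first bound says that the residual is inversely proportional to the sum of the step sizes. The last says that the path has length $O(R)$ while $W$ doubles, however many steps this takes. A Lipschitz Jacobian therefore remains predictable along the path.

## 4 Predictor-Corrector Quasi-Newton Learning

### 4.1 The OBOE Idea

We want (4) to hold with large step sizes. OBOE keeps a matrix $J$ and uses the predictive model
$$\Phi(x)=F(\hat z)+J(x-\hat z).$$
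An accurate prediction advances the iterate. An inaccurate one exposes a direction in which $J$ is wrong, and we use that direction to improve $J$.

The initial model $J_0$ is any monotone matrix. It may come from a simulator, or it may be zero.

### 4.2 The Algorithm

#### 4.2.1 Prediction and Correction

A *trial* takes a state, a step size $\eta$ and a model $J$. It forms (2) and performs the following operations.

1. **Check monotonicity.** If some unit vector $v$ has $\eta\langle v,Jv\rangle<-\frac12$, reject with direction $v$.
2. **Check the current point.** Evaluate $F(\hat z)$. If $\eta\|F(z)-\Phi(z)\|>\frac12\|z-\hat z\|$, reject with direction $v=(z-\hat z)/\|z-\hat z\|$.
3. **Prediction Step.** Find $z'$ and $\hat g$ that solve
$$z'=(1-\beta)z-\eta\hat g,\qquad \hat g\in\Phi(z')+\mathcal N(z').\tag{5}$$
4. **Correction Step.** Evaluate $e=F(z')-\Phi(z')$. If (4) holds, accept the new state $(z',\hat g+e,W')$. Otherwise reject with direction $v=(z'-\hat z)/\|z'-\hat z\|$.

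Once the first check passes, (5) asks for a zero of a maximal, $\frac12$-strongly monotone operator. It therefore has a unique solution. The corrected vector $\hat g+e$ belongs to $F(z')+\mathcal N(z')$, whatever the quality of the model. A rejection leaves the state unchanged.

#### 4.2.2 Learning the Predictive Model

After a rejection with direction $v$, set $h=\eta\|g\|$ and compute
$$r=\frac{F(z+hv)-F(z)}h-Jv.$$
For a general monotone problem, apply Broyden's update
$$J\leftarrow J+rv^\top.\tag{6}$$
For a saddle problem we have $\nabla F^\top=S\,\nabla F\,S$, so one more evaluation probes the transpose. Let $u=r/\|r\|$, or any unit vector if $r=0$, and apply instead
$$q=S\,\frac{F(z+hSu)-F(z)}h-J^\top u,\qquad J\leftarrow J+rv^\top+uq^\top(I-vv^\top).\tag{7}$$
Since $F(z)$ is stored, a trial and its model update together use at most four evaluations.

### 4.3 Summary: Why Does OBOE Work?

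> **Algorithm 1: OBOE**
>
> **Input:** a monotone matrix $J_0$ and any $\eta_0>0$.
>
> 1. From the state $(0,0,0)$, run the Prediction and Correction Steps with $J=J_0$ and $\eta=\eta_0,\eta_0/2,\dots$ until one step is accepted. Set $N=1$.
> 2. Repeat the following *block*.
>    - Set $\eta=W/N$ and $J=J_0$.
>    - Run trials with this fixed $\eta$, updating $J$ after each rejection.
>    - End the block after $N$ acceptances (*success*) or $N$ rejections (*failure*).
>    - After a failure, double $N$.
>
> **Output** at any time: the current pair $(z,g)$. Stop if an accepted step has $g=0$.

For intuition, consider a block that starts with $W=a$, and let $\Gamma$ measure the initial model error plus the drift of the Jacobian. Each rejection removes about $\eta^{-p}$ from the $p$-th power of the model error. We thus expect about $(\eta\Gamma)^p$ rejections, while doubling $W$ takes $a/\eta$ acceptances. The two counts balance at $N\approx(\Gamma a)^{p/(p+1)}$, and doubling $N$ finds this value automatically.

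## 5 Theoretical Analysis

**Assumption 1.** For some $p\in[1,\infty)$, and all $z,z'$ of norm at most $22R$,
$$\|\nabla F(0)-J_0\|_p\le B,\qquad \|\nabla F(z)-\nabla F(z')\|_p\le L\|z-z'\|.$$
We write $\Gamma=B+LR$ and assume $\Gamma>0$.

### 5.1 Convergence Properties

**Theorem 1.** *Suppose Assumption 1 holds. Suppose also that either $p\ge2$ and OBOE uses (6), or the problem is a saddle problem and OBOE uses (7). For every $\epsilon>0$, after*
$$O\Big(1+|\log(\eta_0\Gamma)|+(\Gamma R/\epsilon)^{p/(p+1)}\Big)$$
*evaluations of $F$, OBOE has either found an exact solution or reached $W\ge2R/\epsilon$. From then on, $\|g\|\le\epsilon$. The hidden constant is universal.*

After the logarithmic start-up, the last iterate therefore satisfies
$$\|g\|=O\!\left(\frac{(B+LR)R}{T^{1+1/p}}\right).$$
One run has this guarantee for all admissible $p$ simultaneously. The proof is in Appendices C and D. The rate is optimal in all of its parameters.

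**Theorem 2.** *There is a universal $c>0$ with the following property. Fix $p\ge1$, $B,L\ge0$, $R>0$, $T\ge1$ and $d\ge4T+5$. For every deterministic algorithm making $T$ evaluations, there is a saddle problem satisfying Assumption 1 with $J_0=0$ on which every residual at the output point has*
$$\|g\|\ge c\,\frac{(B+LR)R}{T^{1+1/p}}.$$

The proof is in Appendix E. Restarting OBOE extends the upper bound to strongly monotone problems.

**Corollary 1.** *In the setting of Theorem 1, suppose $F+\mathcal N$ is $\mu$-strongly monotone with $\mu$ known. Then $O\big(k(1+\Gamma/\mu)^{p/(p+1)}\big)$ evaluations suffice to find $z$ with $\|z-z^\star\|\le2^{-k}R$.*

### 5.2 Comparison

Earlier results for nonlinear problems assume that the Jacobian is bounded and Lipschitz in operator norm. Since $\|J\|_p\le d^{1/p}\|J\|$, Theorem 1 applies in that setting too.

**Table 1.** Error after $T$ evaluations under operator-norm assumptions. Problem constants and start-up terms are omitted.

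| Method | Upper bound in big-O | Criterion |
|---|---|---|
| Fast extragradient (Lee & Kim, 2021) | $1/T$ | last residual |
| Quasi-Newton extragradient (Jiang & Mokhtari, 2024) | $\min\{1/T,\sqrt d/T^{5/4}\}$ | gap of the average |
| Lazy Newton (Chen et al., 2025), counting a Jacobian as $d$ evaluations | $d/T^{3/2}$ | gap of the average |
| OBOE, monotone problems | $\min\{1/T,\sqrt d/T^{3/2}\}$ | last residual |
| OBOE, saddle problems | $\min\{1/T,d/T^2\}$ | last residual |

OBOE's bound overtakes $1/T$ at $T\approx d$ rather than $T\approx d^2$. When $T$ is much larger than $d$, however, cutting-plane methods use fewer evaluations than any method in the table. The main content of Theorem 1 is the high-dimensional regime: if the Schatten constants do not grow with $d$, neither does the complexity.

These bounds concern evaluations. Our trials also solve an eigenvalue problem and an affine inclusion, whereas Jiang & Mokhtari restrict their computations to matrix-vector products. If $J_0=0$, our model has rank at most $2N$. If also $\mathcal N=0$, a trial can be implemented in $O(dN^2+N^3)$ operations.

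## 6 Examples

We give two families whose constants are independent of the dimension and the sample size. In both, $J_0=0$ and the feature vectors have norm at most one.

**Games between linear predictors.** Let
$$f(x,y)=\frac1n\sum_{i=1}^n\phi_i(\langle a_i,x\rangle,\langle b_i,y\rangle).$$
Suppose each $\phi_i$ is convex-concave, with a Hessian that is bounded by $\kappa$ and $\kappa$-Lipschitz in operator norm. This form arises in adversarial moment estimation with linear features.

Write $C_iz=(\langle a_i,x\rangle,\langle b_i,y\rangle)$, so that $\|C_i\|\le1$. The Hessian of $f$ is the average of the matrices $C_i^\top\nabla^2\phi_i(C_iz)C_i$. Each of these, and each of its increments, has rank at most two. Assumption 1 therefore holds with $p=1$ and $B=L=2\kappa$. The residual is $O(\kappa(1+R)R/T^2)$, without strong convexity or strong concavity.

**Distributionally robust logistic regression.** Consider
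$$\min_{\|x\|\le\rho}\ \max_{q\in\Delta_n,\ n\|q\|^2\le\rho^2}\ \sum_iq_i\,\ell(\langle a_i,x\rangle),\qquad \rho\ge1,$$
where $\ell$ is convex and its first three derivatives are bounded by one. Substitute $y=\sqrt n\,q$, so we may take $R=\sqrt2\rho$.

The $xx$ block of the Hessian is $n^{-1/2}\sum_iy_i\ell''(\langle a_i,x\rangle)a_ia_i^\top$. The $yx$ block has rows $n^{-1/2}\ell'(\langle a_i,x\rangle)a_i^\top$. Using $n^{-1/2}\sum_i|y_i|\le\|y\|$, we obtain Assumption 1 with $p=2$, $B=\sqrt2$ and $L=3+22R$.

For fixed $\rho$, OBOE reaches duality gap $\epsilon$ with $O(\epsilon^{-2/3})$ gradients. Carmon & Hausler (2022) obtain a similar number of passes, plus a sampling cost, by accessing individual losses. OBOE uses only the full gradient.

## 7 Conclusion

Combining fixed-point prediction and error correction with anchoring lets a first-order method learn a changing Jacobian as cheaply as a fixed one. This gives the optimal deterministic rate $T^{-1-1/p}$ for Schatten-smooth monotone problems with $p\ge2$, and for saddle problems with $p\ge1$. We have not determined the rate for $p<2$ without saddle structure, and we have not treated noisy evaluations or randomized lower bounds.

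## Appendix A. Relationship between OBOE and Existing Algorithms

The fixed-point prediction, the correction by the error, and the view of model fitting as a second online problem follow Cheng et al. (2019). Their base algorithms are mirror descent and Follow-the-Regularized-Leader. Ours comes from anchoring (Halpern, 1967; Yoon & Ryu, 2021). Lemma 1 is the potential argument of Lee & Kim (2021), extended to inclusions by Cai et al. (2024), written for a general prediction. Anchoring has also been combined with exact higher-order oracles, which we do not use.

The closest work is Jiang & Mokhtari (2024), who learn the Jacobian online inside a proximal extragradient method. The standard analysis of that method controls the sum of *squared* step lengths, which allows a path of length $R\sqrt T$. Lemma 2 replaces this by $O(R)$ per block.

Charging each evaluation either to progress or to a decrease in model error is the "smooth-until-proven-guilty" argument of Karmarkar et al. (2025; 2026). Their work includes Euclidean bilinear games with Frobenius-type bounds, and we claim no novelty for the bilinear case. They also control the movement of their iterates, using several proximal centers, in order to handle changing local norms on the simplex. The Frobenius analysis of (6) goes back to Broyden, Dennis & Moré (1973).

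Agafonov et al. (2024) study Jacobians with a prescribed error level. Obzherin et al. (2026) refine a model by directional tests within each second-order iteration. Liu et al. (2023) exploit Schatten bounds in minimization. Our addition is a bound on the *total* cost of learning a drifting Jacobian, with no logarithmic loss, which yields the optimal rate for nonlinear problems.

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Multiplying (3) by $W'$ gives $W'z'=Wz-\eta W'\hat g$. Hence
$$W(z'-z)=-\eta(z'+W'\hat g),\qquad W'(z'-z)=-\eta(z+W'\hat g).$$
By monotonicity, or trivially when $W=0$,
$$0\le\frac{WW'}\eta\langle g'-g,z'-z\rangle=-\langle W'g',z'+W'\hat g\rangle+\langle Wg,z+W'\hat g\rangle.$$
Adding the right side to $V'-V$ cancels the terms in $z$ and $z'$:
$$
\begin{aligned}
V'-V&\le\tfrac12\|W'g'\|^2-\tfrac12\|Wg\|^2-\langle W'g'-Wg,\,W'\hat g\rangle\\
&=\tfrac12\|W'e\|^2-\tfrac12\|Wg-W'\hat g\|^2.
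\end{aligned}
$$
The claim follows from the identities
$$\eta e=\beta W'e,\qquad z'-\hat z=\beta(Wg-W'\hat g).\tag{8}$$
∎

**Proof of Lemma 2.** Initially $V=0$, so Lemma 1 and (4) give $V\le0$ throughout. Monotonicity gives $\langle Wg,z-z^\star\rangle\ge0$. Therefore $\frac12\|Wg\|^2+\langle Wg,z^\star\rangle\le0$, which means
$$\|Wg+z^\star\|\le\|z^\star\|\le R.$$
It follows that $\|Wg\|\le2R$ and $\|W'g'-Wg\|\le2R$. By (4) and (8),
$$\|W'e\|\le\tfrac12\|W'\hat g-Wg\|\le\tfrac12\big(2R+\|W'e\|\big).$$
Thus $\|W'e\|\le2R$ and $\|W'\hat g\|\le4R$.

Finally, $z'=(1-\beta)z-\beta W'\hat g$. Induction gives $\|z'\|\le4R$, and then $\|z'-z\|=\beta\|z+W'\hat g\|\le8R\beta$. ∎

## Appendix C. Analysis of Model Learning

### C.1 A Useful Lemma

For a unit vector $v$, let $P_v=I-vv^\top$. The following inequalities are standard, and we prove them for completeness.

**Lemma 3.** *For every matrix $E$ and all unit vectors $u,v$,*
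$$\|P_uEP_v\|_p^p\le\|E\|_p^p-|u^\top Ev|^p\qquad(p\ge1),\tag{9}$$
$$\|EP_v\|_p^p\le\|E\|_p^p-\|Ev\|^p\qquad(p\ge2).\tag{10}$$

*Proof.* We have
$$\tfrac12\big[E+(I-2uu^\top)E(I-2vv^\top)\big]=(u^\top Ev)\,uv^\top+P_uEP_v.$$
The left side has Schatten norm at most $\|E\|_p$, because reflections are orthogonal. The two terms on the right have orthogonal row spaces and orthogonal column spaces, so the $p$-th powers of their norms add. This proves (9). For (10), apply (9) to $E^\top E$ with $u=v$ and exponent $p/2$. ∎

### C.2 One Model Update

Let $E=\nabla F(z)-J$, and let $E^+$ be its value after the model update.

**Lemma 4.** *In the setting of Theorem 1, suppose $\|z\|\le4R$, $0<h\le2R$ and $0<\delta\le\|Ev\|-Lh$. Then*
$$\|E^+\|_p\le\big(\|E\|_p^p-\delta^p\big)^{1/p}+Lh.$$

*Proof.* By Assumption 1, $r=Ev+\xi$ with $\|\xi\|\le Lh/2$. Under (6),
$$E^+=EP_v-\xi v^\top,$$
so the claim follows from (10).

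Under (7), the identity $\nabla F^\top=S\,\nabla F\,S$ gives $q=E^\top u+\xi'$ with $\|\xi'\|\le Lh/2$. Hence
$$E^+=P_uEP_v-\xi v^\top-u\xi'^\top P_v.$$
The last two terms have rank at most one and total Schatten norm at most $Lh$. Moreover,
$$u^\top Ev\ge\|r\|-Lh/2\ge\|Ev\|-Lh\ge\delta.$$
Now apply (9). ∎

### C.3 Every Rejection Is Informative

**Lemma 5.** *In a block with parameter $N$, every acceptance moves $z$ by at most $8R/N$. Every rejection has $h\le2R/N$ and*
$$\|Ev\|\ge\frac1{2\eta}-\frac{18LR}N.$$

*Proof.* The weight $W$ never decreases, so $\beta\le\eta/W\le1/N$ throughout the block. Lemma 2 gives the bound on accepted moves, and also
$$h=\eta\|g\|\le\frac{2R}N,\qquad \|\hat z-z\|=\beta\|z+Wg\|\le\frac{6R}N.$$

Suppose the first check rejects. Since $z\in\operatorname{dom}\mathcal N$, the matrix $\nabla F(z)$ is monotone. Thus $\|Ev\|\ge\langle v,Ev\rangle>1/(2\eta)$.

Next we locate $z'$ when both checks pass, whether or not the step is then accepted. The operator
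$$G(x)=x-(1-\beta)z+\eta\big(\Phi(x)+\mathcal N(x)\big)$$
is $\frac12$-strongly monotone, and $0\in G(z')$. The set $G(z)$ contains
$$\beta z+\eta g+\eta\big(\Phi(z)-F(z)\big).$$
By the second check, this vector has norm at most $(4+2+3)R/N$. Therefore $\|z'-z\|\le18R/N$.

Each of the two remaining kinds of rejection thus provides a point $x\in\{z,z'\}$ such that
$$\eta\|F(x)-F(\hat z)-J(x-\hat z)\|>\tfrac12\|x-\hat z\|,$$
and the segment $[\hat z,x]$ lies within distance $18R/N$ of $z$. In particular, the segment lies in the ball of radius $22R$. Let $\bar J$ be the average of $\nabla F$ over it. Then $\|(\bar J-J)v\|>1/(2\eta)$ and $\|\bar J-\nabla F(z)\|\le18LR/N$, which proves the claim. ∎

## Appendix D. Convergence Analysis of OBOE

Put $\theta=p/(p+1)$ and $N^\star(a)=(80\Gamma a)^\theta$.

**Lemma 6.** *A block that starts with $W=a$ and $N\ge N^\star(a)$ succeeds.*

*Proof.* The condition on $N$ gives $1/\eta=N/a\ge80\Gamma N^{-1/p}$. Set $\delta=20\Gamma N^{-1/p}$. By Lemma 5 and $p\ge1$, every rejection satisfies
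$$\|Ev\|-Lh\ge40\Gamma N^{-1/p}-\frac{20LR}N\ge\delta.$$

Let $D=\|\nabla F(z)-J\|_p$. After $i$ acceptances and $j$ rejections in the block, define
$$s=\frac{LR}N\big(8(N-i)+2(N-j)\big)\ge0,\qquad \Psi=D+s.$$
The term $s$ covers all the drift and probing error that may still occur in the block. At the start, $J=J_0$ and $\|z\|\le4R$, so
$$\Psi\le B+4LR+10LR\le14\Gamma.$$

An acceptance increases $D$ by at most $8LR/N$ and decreases $s$ by exactly that amount. It therefore does not increase $\Psi$.

At a rejection, put $D_-=(D^p-\delta^p)^{1/p}$. By Lemma 4, the new value of $D$ is at most $D_-+2LR/N$, and $s$ decreases by $2LR/N$. Hence the new potential satisfies $\Psi^+\le D_-+s$. Convexity of $t\mapsto t^p$ gives
$$\Psi^p-(\Psi^+)^p\ge(D+s)^p-(D_-+s)^p\ge D^p-D_-^p=\delta^p.$$

The number of rejections is therefore at most $(14\Gamma/\delta)^p=(0.7)^pN<N$. ∎

**Proof of Theorem 1.** We first bound the initialization, in which $\hat z=0$ and $\Phi(x)=F(0)+J_0x$. Suppose $\eta\le1/(3\Gamma)$. The operator $x\mapsto x+\eta(\Phi(x)+\mathcal N(x))$ is $1$-strongly monotone and has a zero at $z'$. Its value at $z^\star$ contains
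$$z^\star+\eta\big(\Phi(z^\star)-F(z^\star)\big),$$
whose norm is at most $R+\eta\Gamma R\le4R/3$. Thus $\|z'\|\le3R$, and
$$\|e\|\le\big(B+\tfrac L2\|z'\|\big)\|z'\|\le\tfrac32\Gamma\|z'\|.$$
So (4) holds. Write $\log_2^+t=\max\{0,\log_2t\}$. The initialization takes at most $2+\log_2^+(3\eta_0\Gamma)$ attempts and ends with weight
$$W_1\ge\min\{\eta_0,\,1/(6\Gamma)\}.$$

Let $\Lambda=2R/\epsilon$. We count the trials in blocks that start with $W<\Lambda$. Each block has at most $2N$ trials.

- **Failed blocks.** Their values of $N$ are distinct powers of two, all below $N^\star(\Lambda)$ by Lemma 6. Together they contain at most $4N^\star(\Lambda)$ trials.
- **Successful blocks.** The parameter $N$ increases only after a failure, so a block starting at $W=a$ has $N\le\max\{1,2N^\star(a)\}$. Each success doubles $W$. Since $\theta\ge\frac12$, the number of trials in these blocks is at most
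$$2+2\log_2^+(\Lambda/W_1)+\frac{4N^\star(\Lambda)}{1-2^{-1/2}}.$$

Finally,
$$\log_2^+(\Lambda/W_1)\le\log_2^+(\Gamma\Lambda)+\log_2^+\frac1{\eta_0\Gamma}+\log_26,$$
and $\log_2^+(\Gamma\Lambda)=O((\Gamma\Lambda)^\theta)$. Each trial uses at most four evaluations, which gives the stated count. Afterwards $W\ge\Lambda$, and Lemma 2 gives $\|g\|\le\epsilon$. ∎

**Proof of Corollary 1.** Run OBOE with $\eta_0=1/\mu$ until $W\ge4/\mu$. Then $\|z-z^\star\|\le\|g\|/\mu\le R/2$. Move the origin to $z$ and repeat.

In the original coordinates, every later origin has norm at most $3R/2$, and its radius bound is at most $R/2$. The ball required by that run therefore lies inside the original ball, and its constant $\Gamma$ is at most twice the original. By enlarging $B$, we may apply Theorem 1 to every run with constant $2\Gamma+\mu$. Each run then costs $O((1+\Gamma/\mu)^\theta)$ evaluations. ∎

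## Appendix E. Proof of Theorem 2

We use the resisting-oracle method of Nemirovski (1992).

**A bilinear instance.** Let $n=T+1$ and $x,y\in\mathbb R^{2n}$. Any additional coordinates are unused. Regard the output as an $n$-th query, and fix a unit vector $v_1$. When the algorithm submits $(x_t,y_t)$, choose:

- a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1},x_1,\dots,x_t$;
- if $t<n$, a unit vector $v_{t+1}$ orthogonal to $v_1,\dots,v_t,y_1,\dots,y_t$.

Set $v_{n+1}=0$. For a parameter $K\ge0$, define
$$M=\sum_{i=1}^n(v_i-v_{i+1})u_i^\top,\qquad \sigma=\frac K{2(2n)^{1/p}},\qquad b=\frac R{2\sqrt n},$$
$$f(x,y)=\sigma\langle y,Mx-bv_1\rangle.$$
We have $\langle u_i,x_t\rangle=0$ for $i\ge t$ and $\langle v_i,y_t\rangle=0$ for $i>t$. So $Mx_t$ and $M^\top y_t$ depend only on vectors already chosen, and the oracle can answer consistently with the final $f$.

The point $(x^\star,0)$ with $x^\star=b\sum_iu_i$ is a solution of norm $R/2$. Since $\|M\|\le2$ and $M$ has rank at most $n$, the constant Jacobian has Schatten norm at most $K$.

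For $w=\sum_iv_i$, we have $M^\top w=u_n$ and $\|w\|=\sqrt n$. Hence $\langle w,Mx_n-bv_1\rangle=-b$, and the residual at the output is at least
$$\sigma\|Mx_n-bv_1\|\ge\frac{\sigma b}{\sqrt n}=\frac{KR}{2(2n)^{1+1/p}}.\tag{11}$$
Taking $K=B$ and $\mathcal N=0$ gives the term in $B$.

**The term in $L$.** Add a scalar $\tau$ to the minimizing player, and let $\mathcal N$ be the normal cone of $\{\tau=R/2\}$. Fix a smooth, compactly supported function $\chi$ that equals $0$ near $0$ and equals $1$ near $1/2$. With $Q=\sigma\langle y,Mx\rangle$, define
$$\tilde f(\tau,x,y)=\chi(\tau/R)\,Q-\sigma b\langle v_1,y\rangle.$$
Near the constraint set, $\tilde f=f$, so the Jacobian is monotone there. The point $(R/2,x^\star,0)$ is a solution of norm less than $R$. Writing $e_\tau$ for the new coordinate vector,
$$\nabla^2\tilde f=\chi\,\nabla^2Q+\frac{\chi'}R\big(e_\tau\nabla Q^\top+\nabla Q\,e_\tau^\top\big)+\frac{\chi''}{R^2}\,Q\,e_\tau e_\tau^\top.$$
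This matrix vanishes at the origin. On the ball of radius $22R$,
$$\|\nabla^2Q\|_p\le K,\qquad \|\nabla Q\|=O(KR),\qquad |Q|=O(KR^2).$$
Each of the three terms is therefore $O(K/R)$-Lipschitz in Schatten norm on that ball. Assumption 1 holds with $K=c'LR$ for a universal $c'>0$.

The gradient of $\tilde f$ at a query is determined by the query, $v_1$, $Mx$ and $M^\top y$, so the same resisting oracle applies. An output that has a residual must satisfy $\tau=R/2$, and the $y$-component of that residual obeys (11).

Choosing the harder of the two instances proves the theorem. ∎
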